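\documentclass{article}

\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}

\title{Maximal Arrow's single-peaked domains of high richness:\\ structure and enumeration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine which maximal Arrow's single-peaked domains on $n$ alternatives have the largest possible richness, solving a problem of Markstr\"om, Riis and Zhou. For even $n$ they are exactly the joins of two arbitrary maximal Arrow's single-peaked domains on $n/2$ alternatives. For odd $n$ they arise from such a join by an explicit insertion of one alternative. In both cases we count the non-isomorphic domains in closed form.

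Next we prove that, for $3\leq r\leq n/2+1$, the proportion of labelled maximal Arrow's single-peaked domains which are $r$-rich is at least $2^{-(r-2)^2}$. This bound is attained for $n=2r-2$ and is always within a factor $2n^2$ of the truth. For $r\geq(2+\varepsilon)\log_2 n$, with $\varepsilon>0$ fixed, we obtain an asymptotic formula for the number of non-isomorphic domains of richness $r$.

Finally we determine all sequences which occur as the lowest ranks of the alternatives in such a domain, and find that they are counted by the Motzkin numbers.
\end{abstract}

\section{Introduction}

Black \cite{black} proved that majority voting is transitive when all voters have single-peaked preferences on one axis, and Arrow \cite{arrow} noted that it suffices for each triple of alternatives to have an axis of its own. The domains with this weaker property are called Arrow's single-peaked domains. Slinko \cite{slinko} showed that the maximal ones resemble Black's domain in several ways. Each has $2^{n-1}$ orders, where $n$ is the number of alternatives, and in each of them every alternative is ranked first by some order.

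Markstr\"om, Riis and Zhou \cite{mrz} introduced a parameter which tells these domains apart. A domain is $r$-rich if each alternative receives each of the ranks $1,\ldots,r$, and its richness is the largest such $r$. They proved that the richness of a maximal Arrow's single-peaked domain lies between $2$ and $\lfloor n/2\rfloor+1$, and they described and counted the domains of richness $2$. Black's domain attains the upper bound, but their computer search found
\[
1,\ 4,\ 3,\ 81,\ 36,\ 6340
\]
non-isomorphic domains attaining it for $n=4,\ldots,9$. Problem 1 of their paper asks for the structure of these domains.

Since then the class as a whole has become well understood. Tran, Tran and Tsujie \cite{ttt} showed that maximal Arrow's single-peaked domains correspond to the regular vines of Bedford and Cooke \cite{bc}. As vines had already been counted \cite{mn,jck}, this gives the total number of domains, which was also found by Karpov using binary matrices (see the account in \cite{ttt}). Section 5.3 of \cite{ttt} expresses the richness of a domain in terms of its vine. We are not aware of an earlier construction of all the domains of maximum richness, or of a count for general $n$ at any richness above $2$.

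In Section \ref{sec:top} we collect the structural facts that we need. Our basic tool is a join of two domains, which is the merging of vines due to Cooke, Kurowicka and Wilson \cite{ckw}, written in terms of never conditions. In Section \ref{sec:max} we solve the problem from \cite{mrz} by listing the never conditions of all maximal Arrow's single-peaked domains of maximum richness. With $k=\lfloor n/2\rfloor\geq2$ and $N=2^{\binom{k-1}{2}}$, the number of non-isomorphic such domains turns out to be
\[
\frac{N^2+N}{2}\quad\text{for even $n$},\qquad
N^2\left(2^{2k-1}-(2k+7)2^{k-3}+1\right)+\frac N2\quad\text{for odd $n$}.
\]

In Section \ref{sec:count} we consider every richness $r$ with $3\leq r\leq n/2+1$. Among the labelled maximal Arrow's single-peaked domains, the proportion which are $r$-rich lies between $2^{-(r-2)^2}$ and $2n^2\,2^{-(r-2)^2}$. When $r\geq (2+\varepsilon)\log_2n$ we determine it up to a factor $1+o(1)$, and we do the same for the number of non-isomorphic domains of richness exactly $r$.

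The upper bound on richness in \cite{mrz} rests on the fact that no three alternatives share the same lowest rank. In Section \ref{sec:ranges} we give a construction which shows that, apart from two obvious conditions, this is the only restriction on the lowest ranks. We close with a brief discussion.

\section{Notation and definitions}

Let $X$ be a set of $n$ alternatives. A \emph{domain} is a set of linear orders on $X$. We write orders as words, with the highest ranked alternative first. The set of the first $i$ alternatives of an order $\sigma$ is denoted by $\sigma[i]$, with $\sigma[0]=\emptyset$. A \emph{shuffle} of two orders on disjoint sets is an order on the union which restricts to both. The restriction of a domain $D$ to $S\subseteq X$ is denoted by $D|_S$. Two domains are \emph{isomorphic} if they differ by a renaming of the alternatives.

A domain is an \emph{Arrow's single-peaked domain} if every triple contains an alternative which is never ranked last within the triple. We will often use the following consequence: if two members of a triple are each ranked last in it by some order, then the third is never last. From now on a \emph{maximal domain} means an Arrow's single-peaked domain which is not contained in a larger one on the same alternatives. An alternative is \emph{terminal} if some order in the domain ranks it last.

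A domain is \emph{$r$-rich} if for each alternative $x$ and each $i\leq r$ some order in it gives $x$ rank $i$. Its \emph{richness} is the largest such $r$. We write $r_x$ for the \emph{lowest rank} of $x$, that is, the largest number which occurs as a rank of $x$.

A \emph{top set} of $D$ is a nonempty set $\sigma[i]$ with $\sigma\in D$, and a \emph{top $k$-set} is a top set of size $k$.

The only result on maximal domains which we quote without proof is the following.

\begin{proposition}[Slinko \cite{slinko}]\label{prop:slinko}
Let $D$ be a maximal domain on $n\geq2$ alternatives. Then $|D|=2^{n-1}$, every alternative is ranked first by some order, and there are exactly two terminal alternatives. If $a$ is terminal, then deleting $a$ from the orders which end with $a$ gives a maximal domain on $X\setminus\{a\}$.
\end{proposition}

Let $S=\sigma[i]$ be a top set of a maximal domain $D$. By repeated use of the proposition, the orders which agree with $\sigma$ after rank $i$ induce a maximal domain on $S$. This domain is contained in $D|_S$, so the two are equal. Thus $D|_S$ is maximal, and we have the \emph{replacement property}: the first $i$ entries of $\sigma$ may be replaced by any order from $D|_S$ without leaving $D$.

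It follows that the top sets of $D|_S$ are the top sets of $D$ contained in $S$. If $|S|\geq2$, then exactly two of them have size $|S|-1$, and we call these the \emph{children} of $S$. By induction, an order belongs to $D$ if and only if all its nonempty initial segments are top sets. A uniformly random order from $D$ is therefore obtained by starting at $X$ and repeatedly passing to a random child.

\section{Joins, top sets and richness}\label{sec:top}

In the language of vines the next construction is the merging operation of \cite{ckw}. When $B$ has one element it is a case of the concatenation and shuffle scheme of Karpov and Slinko \cite{ks}.

\begin{definition}
Let $D_1$ and $D_2$ be maximal domains on disjoint nonempty sets $A$ and $B$, and let $u\in D_1$ and $v\in D_2$. The \emph{join} of $(D_1,u)$ and $(D_2,v)$ consists of all orders on $A\cup B$ whose restrictions to $A$ and $B$ lie in $D_1$ and $D_2$, and which satisfy:
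\begin{itemize}
\item[(J)] If $x$ precedes $y$ in $u$ and $z\in B$, or $x$ precedes $y$ in $v$ and $z\in A$, then $x$ is not last in $\{x,y,z\}$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:join}
Every join is a maximal domain. Its top sets are those of $D_1$, those of $D_2$, and the sets $u[i]\cup v[j]$ with $i,j\geq1$. Conversely, a maximal domain in which $A$ and $B=X\setminus A$ are top sets is the join of uniquely determined pairs $(D_1,u)$ on $A$ and $(D_2,v)$ on $B$.
\end{lemma}
\begin{proof}
Let $D$ be a maximal domain with top sets $A$ and $B=X\setminus A$. Take an order which begins with $A$ and call its remaining part $v$. Take one which begins with $B$ and call its remaining part $u$. By the replacement property, $uv$ and $vu$ belong to $D$. If $x$ precedes $y$ in $u$ and $z\in B$, then these two orders rank $z$ and $y$ last in $\{x,y,z\}$, so $x$ is never last. The other half of (J) is symmetric. Hence $D$ is contained in the join of $(D|_A,u)$ and $(D|_B,v)$. A join is Arrow's single-peaked by definition, so equality holds.

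Now let $J$ be the join of any pairs $(D_1,u)$ and $(D_2,v)$. It contains $\alpha v$ and $\alpha'u$ for all $\alpha\in D_1$ and $\alpha'\in D_2$, and all shuffles of $u$ and $v$. A maximal domain containing $J$ therefore has top sets $A$ and $B$, with restrictions $D_1$ and $D_2$. By the first paragraph it equals $J$.

By (J), a top set which meets both $A$ and $B$ has the form $u[i]\cup v[j]$, and the shuffles show that all these sets occur. In particular an order which begins with $B$ must continue with $u$, and one which begins with $A$ must continue with $v$. This proves uniqueness.
\end{proof}

When $B=\{a\}$ we write the join as $D_1+_ua$. By Proposition \ref{prop:slinko} and Lemma \ref{lem:join}, every maximal domain $D$ with terminal alternative $a$ has a unique expression of this form. Its top sets are those of $D_1$ and the sets $\{a\}\cup u[i]$ for $0\leq i\leq n-1$. Each of its orders consists of an order from $D_1|_{u[i]}$ for some $i$, then $a$, and then the rest of $u$. So $a$ receives all ranks, while any other alternative $x$ receives its ranks from $D_1$ together with the rank $\operatorname{rank}_u(x)+1$. In particular,
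\begin{equation}\label{eq:range}
r_x(D)=\max\{r_x(D_1),\ \operatorname{rank}_u(x)+1\}.
\end{equation}

Let $T_k$ be the graph whose vertices are the top $k$-sets and whose edges are the top $(k+1)$-sets, each joining its two children. These graphs form the vine of the domain \cite{ttt}. The facts in the next lemma are known \cite{mrz,ttt,ckw}, and we include the short proof.

\begin{lemma}\label{lem:basic}
Let $D$ be a maximal domain on $n\geq 2$ alternatives.
\begin{enumerate}
\item Each $T_k$ is a tree with $n-k+1$ vertices, and the vertices containing a given alternative form a subtree. Every top set induces a subtree of $T_1$.
\item The top sets containing a given terminal alternative form a chain, with one set of each size. No top set other than $X$ contains both terminal alternatives.
\item The ranks received by $x$ are $1,\ldots,r_x$.
\item Up to isomorphism there are $2^{\binom{n-1}{2}}$ pairs $(D,u)$ with $u\in D$. The number of maximal domains on a fixed set $X$ is $n!\,2^{\binom{n-1}{2}-(n-1)}$.
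\end{enumerate}
\end{lemma}
\begin{proof}
Write $D=D_1+_ua$ and use induction. For $k<n$, adding $a$ attaches the new leaf $\{a\}\cup u[k-1]$ to the vertex $u[k]$ of $T_k$, which gives part 1. Parts 2 and 3 follow from the description above and the fact that every proper initial segment of an order omits a terminal alternative.

For part 4, the pairs correspond to the maximal domains containing the order $12\ldots n$. These are built by adding $2,\ldots,n$ in turn, with $2^{t-2}$ choices when $t$ is added. The last count follows since each domain has $2^{n-1}$ orders.
\end{proof}

Richness is defined by a condition on every alternative, but it is always certified by just two orders.

\begin{lemma}\label{lem:helly}
For $1\leq k<n$, a maximal domain is $(k+1)$-rich if and only if it has two disjoint top $k$-sets.
\end{lemma}
\begin{proof}
We have $r_x\leq k$ exactly when $x$ lies in every top $k$-set. By Lemma \ref{lem:basic}(3), the domain is therefore $(k+1)$-rich exactly when the top $k$-sets have no common element; compare \cite[Section 5.3]{ttt}. These sets are subtrees of $T_1$. By the Helly property for subtrees of a tree, they have a common element if and only if every two of them meet.
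\end{proof}

This gives another proof of the bound $\lfloor n/2\rfloor+1$ from \cite{mrz}.

To count up to isomorphism we must control symmetries. A \emph{marked domain} is a maximal domain together with an ordering $(a,b)$ of its terminal alternatives. We call a maximal domain \emph{reflective} if it has an automorphism which exchanges them.

\begin{lemma}\label{lem:marked}
Let $n\geq3$. The marked domains with terminal alternatives $(a,b)$ correspond bijectively to the triples $(M,\sigma,\tau)$, where $M$ is a maximal domain on $X\setminus\{a,b\}$ and $\sigma,\tau\in M$. The top sets are $X$, the top sets of $M$, and the sets $\{a\}\cup\sigma[i]$ and $\{b\}\cup\tau[i]$ for $0\leq i\leq n-2$.

A marked domain has no non-trivial automorphism, and there are $2^{\binom{n-2}{2}}$ non-isomorphic marked domains.
\end{lemma}
\begin{proof}
Write $D=D'+_ub$. The other terminal alternative is the last entry of $u$, so $u=\tau a$. Hence $D'=M+_\sigma a$ and $\tau\in M$, and any choice of $M,\sigma,\tau$ is allowed. The list of top sets follows. An automorphism which fixes $a$ and $b$ fixes $\sigma$, and so is the identity. The number of non-isomorphic triples is $2^{\binom{n-3}{2}}2^{n-3}=2^{\binom{n-2}{2}}$.
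\end{proof}

A reflective domain gives one marked domain up to isomorphism, and any other maximal domain gives two. So in a family closed under isomorphism we have
\begin{equation}\label{eq:burnside}
\#\text{domains}=\tfrac12\left(\#\text{marked domains}+\#\text{reflective domains}\right),
\end{equation}
where all three counts are up to isomorphism.

\section{The domains of maximum richness}\label{sec:max}

\subsection{Structure}

By Lemma \ref{lem:helly}, a maximal domain has maximum richness exactly when it has two disjoint top sets of size $\lfloor n/2\rfloor$. For odd $n$ these leave out one alternative, and we first describe how it can be placed.

\begin{definition}
Let $J$ be the join of $(D_1,u)$ and $(D_2,v)$, where $|A|=|B|=k$. Let $0\leq i,j\leq k$, let $W=u[i]\cup v[j]$, and let $w\in J|_W$, with $w$ empty if $W$ is empty. The \emph{insertion} $J(i,j,w)$ of a new alternative $c$ consists of all orders on $A\cup B\cup\{c\}$ which restrict to an order in $J$ and satisfy the following conditions on the triples $\{x,y,c\}$.
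\begin{itemize}
\item[(I1)] If $x,y\in W$ and $x$ precedes $y$ in $w$, then $x$ is not last.
\item[(I2)] If $x\in W$ and $y\notin W$, then $x$ is not last.
\item[(I3)] If $x,y\notin W$ and $x$ precedes $y$ in $u$ or in $v$, then $x$ is not last.
\item[(I4)] If $x\in A\setminus W$ and $y\in B\setminus W$, then $c$ is not last.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:insert}
Let $|A|=|B|=k$. The maximal domains on the disjoint union $A\cup B\cup\{c\}$ in which $A$ and $B$ are top sets are exactly the insertions $J(i,j,w)$. The alternative $c$ is non-terminal if and only if $i,j<k$, and in this case $D_1,u,D_2,v,i,j,w$ are determined by the domain and the pair $(A,B)$.
\end{lemma}
\begin{proof}
Let $D$ be such a domain. Take an order which begins with $A$ and call its remaining part $v'$. Take one which begins with $B$ and call its remaining part $u'$. Let $u,v$ be obtained from $u',v'$ by deleting $c$, and let $i,j$ be the numbers of entries before $c$ in $u',v'$. By the replacement property $uv'$ and $vu'$ belong to $D$, and as in Lemma \ref{lem:join} they force (J). So $D|_{A\cup B}$ is contained in the join $J$ of $(D|_A,u)$ and $(D|_B,v)$.

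Let $\gamma\in D$ begin with $c$, and let $w$ be its restriction to $W=u[i]\cup v[j]$. In each of the four cases, two members of $\{x,y,c\}$ are ranked last in it.
\begin{itemize}
\item In (I1), $uv'$ ranks $c$ last and $\gamma$ ranks $y$ last.
\item In (I2) and (I3) we may assume that $y\in A$. Then $uv'$ ranks $c$ last and $vu'$ ranks $y$ last.
\item In (I4), $uv'$ ranks $y$ last and $vu'$ ranks $x$ last.
\end{itemize}
Hence $D\subseteq J(i,j,w)$. The insertion is Arrow's single-peaked, so equality holds.

Conversely, given an insertion, define $u'$ and $v'$ by placing $c$ after $i$ entries of $u$ and after $j$ entries of $v$. The orders $\alpha v'$ and $\alpha'u'$, for $\alpha\in D_1$ and $\alpha'\in D_2$, satisfy all the conditions. So does the order $\gamma$ which lists $c$, then $w$, then the rest of $u$, and then the rest of $v$. Its restriction to $A\cup B$ lies in $J$ by the replacement property applied to a shuffle. A maximal domain containing $J(i,j,w)$ thus has top sets $A$ and $B$, with restrictions $D_1$ and $D_2$. The first part of the proof, applied to $uv'$, $vu'$ and $\gamma$, shows that it equals $J(i,j,w)$.

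If $i=k$ or $j=k$, then $vu'$ or $uv'$ ends with $c$. If $i,j<k$, then (I4) shows that $c$ is not terminal. In that case consider any order which begins with $B$. It restricts to $u$ on $A$ by (J). Conditions (I2) and (I4), with some $y\in B\setminus W$, place $c$ directly after $u[i]$. So $u'$ is determined, and likewise $v'$. By (I1), every order which begins with $c$ restricts to $w$ on $W$.
\end{proof}

Lemmas \ref{lem:join}, \ref{lem:helly} and \ref{lem:insert} together give the characterisation asked for in \cite{mrz}.

\begin{theorem}\label{thm:structure}
Let $D$ be a maximal Arrow's single-peaked domain on $n\geq2$ alternatives and let $k=\lfloor n/2\rfloor$.
\begin{enumerate}
\item For $n=2k$, the richness of $D$ is $k+1$ if and only if $D$ is a join of two maximal domains with $k$ alternatives each.
\item For $n=2k+1$, the richness of $D$ is $k+1$ if and only if $D$ is an insertion $J(i,j,w)$ into such a join.
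\end{enumerate}
\end{theorem}

The two halves are arbitrary, and may themselves have richness $2$. What a join shares with Black's domain is the $\binom{2k}{k}$ shuffles of $u$ and $v$. These are all single-peaked on the axis formed by the reverse of $u$ followed by $v$.

\subsection{Enumeration}

For odd $n$ a domain may have more than one pair of disjoint top $k$-sets, so we need inclusion and exclusion.

\begin{theorem}\label{thm:exact}
Let $k\geq2$ and $N=2^{\binom{k-1}{2}}$. The number of non-isomorphic maximal Arrow's single-peaked domains of richness $k+1$ is $(N^2+N)/2$ for $n=2k$, and
\[
N^2\left(2^{2k-1}-(2k+7)2^{k-3}+1\right)+\frac N2
\]
for $n=2k+1$.
\end{theorem}
\begin{proof}
All counts in this proof are up to isomorphism.

Let $n=2k$. By Lemma \ref{lem:basic}(2), each of two disjoint top $k$-sets contains one terminal alternative and is determined by it. So the marked domains of richness $k+1$ correspond to ordered choices of two pairs $(D_1,u)$ and $(D_2,v)$. There are $N^2$ such choices, and the domain is reflective for the $N$ choices in which the two pairs are isomorphic. Now apply \eqref{eq:burnside}.

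Let $n=2k+1$ and $h=k-1$. Represent a marked domain by $(M,\sigma,\tau)$, and put $Y=X\setminus\{a,b\}$, $S=\sigma[h]$ and $S'=\tau[h]$. The alternative left out by two disjoint top $k$-sets is $b$, $a$, or a member of $Y$. Accordingly, by Lemma \ref{lem:marked}, the marked domains of richness $k+1$ form the union of three families:
\[
\mathcal A:\ Y\setminus S\text{ is a top set},\qquad
\mathcal B:\ Y\setminus S'\text{ is a top set},\qquad
\mathcal C:\ S\cap S'=\emptyset .
\]

The members of $\mathcal C$ are the insertions with $i,j\leq h$, where $A=\{a\}\cup S$ and $B=\{b\}\cup S'$. There are $2^{i+j-1}$ choices for $w$, except that there is one when $i=j=0$. By Lemma \ref{lem:insert},
\[
|\mathcal C|=N^2\,\frac{(2^{h+1}-1)^2+1}{2}=N^2\left(2^{2h+1}-2^{h+1}+1\right).
\]

In $\mathcal A$, the domain $M+_\sigma a$, marked with $a$ first, is one of the $N^2$ marked domains from the even case, and $\tau$ is arbitrary. Hence $|\mathcal A|=N^22^{2h}$.

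Fix such a pair $(M,\sigma)$. Then $M$ is a join with parts $S$ and $Y\setminus S$, of sizes $h$ and $h+1$. Choose $\tau$ at random by passing to random children, so that $S'$ is reached after $h+1$ steps. While the current top set meets both parts, each step removes an alternative from either part with probability $1/2$. Thus $S'=S$ has probability $2^{-h-1}$. Also, $S'\cap S=\emptyset$ means that all of $S$ is removed within $h+1$ steps, which has probability $2^{-h}+h2^{-h-1}$. Therefore
\[
|\mathcal A\cap\mathcal C|=N^2(h+2)2^{h-1}.
\]
The same counts hold with $\mathcal B$ in place of $\mathcal A$.

In $\mathcal A\cap\mathcal B$, each of $S$, $Y\setminus S$ and $S'$ contains exactly one terminal alternative of $M$. By Lemma \ref{lem:basic}(2), either $S'=S$ or $S'\subseteq Y\setminus S$. So $(\mathcal A\cap\mathcal B)\setminus\mathcal C$ consists of the members of $\mathcal A$ with $S'=S$, and it has size $N^22^{h-1}$. Altogether,
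\begin{align*}
|\mathcal A\cup\mathcal B\cup\mathcal C|
&=|\mathcal C|+2\left(|\mathcal A|-|\mathcal A\cap\mathcal C|\right)-N^22^{h-1}\\
&=N^2\left(2^{2h+2}-(2h+9)2^{h-1}+1\right).
\end{align*}

It remains to count the reflective domains. Let $\varphi$ be an automorphism exchanging $a$ and $b$. In $\mathcal C$ it exchanges $A$ and $B$. By the uniqueness in Lemma \ref{lem:insert}, the pairs $(D_1,u)$ and $(D_2,v)$ are isomorphic and $\varphi$ fixes the order $w$. Since $\varphi$ fixes no member of $A\cup B$, we get $i=j=0$. Conversely, isomorphic pairs with $i=j=0$ give a reflective domain. This accounts for $N$ domains.

A reflective domain outside $\mathcal C$ lies in both $\mathcal A$ and $\mathcal B$, so $\varphi(S)=S'=S$. As $S$ contains exactly one terminal alternative of $M$, the map $\varphi$ fixes both of them. By Lemma \ref{lem:marked} it is the identity on $Y$, and so $\tau=\sigma$. Conversely, each of the $N^2$ members of $\mathcal A$ with $\tau=\sigma$ is reflective and lies outside $\mathcal C$.

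There are thus $N^2+N$ reflective domains, and \eqref{eq:burnside} gives the formula.
\end{proof}

The first values are shown in Table \ref{tab:max}. For $n\leq9$ they agree with the computer enumeration in \cite{mrz}.

\begin{table}[h]
\centering
\begin{tabular}{*{11}{c}}
\toprule
$n$ & 4 & 5 & 6 & 7 & 8 & 9 & 10 & 11 & 12 & 13\\
\midrule
Domains & 1 & 4 & 3 & 81 & 36 & 6340 & 2080 & 1822752 & 524800 & 1989149184\\
\bottomrule
\end{tabular}
\caption{Non-isomorphic maximal domains of richness $\lfloor n/2\rfloor+1$}\label{tab:max}
\end{table}

\section{The number of domains with a given richness}\label{sec:count}

Let $p(n,r)$ be the proportion of the maximal domains on $\{1,\ldots,n\}$ which are $r$-rich. Throughout this section $3\leq r\leq n/2+1$, and
\[
k=r-1,\qquad h=r-2,\qquad m=n-2k .
\]
We also define
\[
g_i=\prod_{t=1}^{i}\frac1{1-2^{-t}},\qquad G(m)=\sum_{i=0}^m(m-i+1)\,g_i .
\]
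The numbers $g_i$ increase from $g_0=1$ to a limit $g_\infty<3.5$, so
\begin{equation}\label{eq:G}
\binom{m+2}{2}\leq G(m)\leq g_\infty\binom{m+2}{2}<2n^2 .
\end{equation}
By Lemma \ref{lem:helly}, we have to estimate the probability that a random maximal domain has two disjoint top $k$-sets.

\subsection{Generating a random domain from the top}

An \emph{orientation} of a maximal domain names, for each of the $\binom n2$ top sets of size at least $2$, one child as left and the other as right. Let $2\leq\ell\leq n-1$ and let $E$ be an edge of $T_\ell$ with ends $S$ and $S'$. By Lemma \ref{lem:marked} applied to $D|_E$, the set $S\cap S'$ is a child of both $S$ and $S'$. The \emph{coin} $\xi(S,E)$ records whether it is the left or the right child of $S$. We say that this coin has level $\ell$.

\begin{lemma}\label{lem:coins}
The top sets of each size and the coins can be numbered so that the following holds for a uniformly random oriented maximal domain. The coins are independent and fair, and the numbered trees $T_\ell,\ldots,T_n$ are determined by the coins of level greater than $\ell$.
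\end{lemma}
\begin{proof}
Number the two children of $X$ from left to right. Suppose that the vertices and edges of $T_\ell$ have been numbered, where $2\leq\ell\leq n-1$. This numbers the $2(n-\ell)$ coins of level $\ell$.

For each of the $q=n-\ell+1$ vertices of $T_\ell$, take a separate edge with a left and a right end. For each edge of $T_\ell$, identify the two ends named by its two coins. Since $T_\ell$ is a tree, exactly $q+1$ classes of ends remain. Identified ends represent the same top set, and $T_{\ell-1}$ has $q+1$ vertices, so the resulting graph is $T_{\ell-1}$. Number its vertices in order of first appearance among the ends.

An oriented domain is thus determined by its string of $(n-1)(n-2)$ coins, together with the assignment of alternatives to the numbered vertices of $T_1$. By Lemma \ref{lem:basic}(4), the number of oriented domains is
\[
n!\,2^{\binom{n-1}{2}-(n-1)+\binom n2}=n!\,2^{(n-1)(n-2)} .
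\]
So every combination of a string and an assignment occurs exactly once.
\end{proof}

From now on top sets are specified by their sizes and numbers. A \emph{corner} of $T_\ell$, where $\ell\geq2$, is a vertex $S$ together with an unordered pair of distinct edges $E,E'$ at $S$. It is \emph{split} if $\xi(S,E)\neq\xi(S,E')$. A path has one corner at each inner vertex. We will use the following consequence of Lemma \ref{lem:coins}.
\begin{itemize}
\item[($*$)] Given the coins of level greater than $\ell$, the corners of a path in $T_\ell$, together with any one further corner of $T_\ell$, are split independently, each with probability $1/2$.
\end{itemize}
Indeed, the corners of the path use disjoint pairs of coins, and a further corner uses at least one coin outside these pairs.

\subsection{Disjoint pairs of top sets}

Let $P=S_0,\ldots,S_q$ be a path in $T_\ell$, where $\ell\geq2$. Its vertices are edges of $T_{\ell-1}$. Let $P^{\downarrow}$ be the path in $T_{\ell-1}$ whose first and last edges are $S_0$ and $S_q$. For $q=0$ this is the single edge $S_0$. Ignoring directions, $P\mapsto P^\downarrow$ is a bijection from the paths in $T_\ell$ to the paths with at least one edge in $T_{\ell-1}$.

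For $q\geq1$, the sets $S_{i-1}\cap S_i$ and $S_i\cap S_{i+1}$ are joined by the edge $S_i$ if the corner at $S_i$ is split, and are equal otherwise. A walk in a tree with distinct edges is a path. So the edges of $P^\downarrow$ are, in order, $S_0$, the inner vertices of $P$ with split corners, and $S_q$. The inner vertices of $P^\downarrow$ are the sets $S_i\cap S_{i+1}$.

For a top set $Z$ of size $s$, let $P_s(Z)$ be the path with the single vertex $Z$, and let $P_{\ell-1}(Z)=P_\ell(Z)^\downarrow$. We direct $P_{s-1}(Z)$ from left to right, and the later paths inherit this direction. By the bijection, every pair of distinct top $k$-sets is the pair of ends of $P_k(Z)$ for exactly one top set $Z$ with $|Z|>k$.

Call $Z$ \emph{good} if the two ends of $P_k(Z)$ are disjoint. The ends are subsets of $Z$, so this requires $|Z|\geq2k$. By Lemma \ref{lem:helly}, the domain is $r$-rich if and only if some top set is good.

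We follow the inner vertices of the paths $P_\ell(Z)$ by means of \emph{tokens}. The path $P_{s-1}(Z)$ has no inner vertex and carries no token. In passing from $P_\ell(Z)=S_0,\ldots,S_q$ to $P_{\ell-1}(Z)$, where $\ell\leq s-1$, we apply two rules.
\begin{itemize}
\item The token on an inner vertex $S_i$ moves to $S_i\cap S_{i+1}$ if the corner at $S_i$ is split, and dies otherwise.
\item A new token is born on $S_0\cap S_1$.
\end{itemize}
Each inner vertex then carries exactly one token, and older tokens lie further along the path. We name each token by the level $\beta\leq s-2$ at which it is born. By ($*$), the tokens of $Z$ have independent lifetimes, and token $\beta$ is alive at level $\ell\leq\beta$ with probability $2^{-(\beta-\ell)}$.

\begin{lemma}\label{lem:tokens}
Let $|Z|\geq2k$ and consider the tokens $\beta\geq k$ of $Z$. For $t=1,\ldots,h$ in turn, select the oldest of these which is alive at level $k-t$ and has not yet been selected. Then $Z$ is good if and only if all $h$ selections can be made.
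\end{lemma}
\begin{proof}
Let $A$ and $B$ be the ends of $Q_k=P_k(Z)$. As long as $\ell\geq2$ and $Q_\ell$ has an edge, let $Q_{\ell-1}$ be the path formed by the intersections of consecutive vertices of $Q_\ell$. This is a subpath of $P_{\ell-1}(Z)$.

By Lemma \ref{lem:basic}(1), the intersection of all vertices of $Q_k$ is $A\cap B$, and hence the same holds for each $Q_\ell$. If some $Q_\ell$ is a single vertex, then $A\cap B$ is nonempty. Otherwise $Q_1$ contains two different singletons, and $A\cap B$ is empty. So $Z$ is good exactly when each of $Q_{k-1},\ldots,Q_1$ has an edge.

The edges of $Q_{\ell-1}$ are those inner vertices of $Q_\ell$ whose tokens survive. If there are survivors, the oldest moves to the last vertex of $Q_{\ell-1}$ and the others move to its inner vertices. By induction on $t$, the path $Q_{k-t}$ has an edge exactly when selection $t$ can be made, and its inner vertices then carry the living tokens $\beta\geq k$ which remain unselected.
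\end{proof}

\begin{lemma}\label{lem:one}
A given top set $Z$ of size $2k+i$ is good with probability between $(1-2^{-h})^2g_i2^{-h^2}$ and $g_i2^{-h^2}$.
\end{lemma}
\begin{proof}
If $Z$ is good, then the selected tokens satisfy $2k+i-2\geq\beta_1>\cdots>\beta_h\geq k$. Write
\begin{equation}\label{eq:lambda}
\beta_t=k+h-t+\lambda_t,\qquad i\geq\lambda_1\geq\cdots\geq\lambda_h\geq0 ,
\end{equation}
and let $|\lambda|=\sum_{t=1}^h\lambda_t$. Put also $\lambda_0=i$ and $\beta_0=2k+i-1$. A given $\lambda$ is the outcome of the selection exactly when two conditions hold.

First, token $\beta_t$ is alive at level $k-t$ for $t=1,\ldots,h$. This has probability
\[
\prod_{t=1}^h2^{-(h+\lambda_t)}=2^{-h^2-|\lambda|}.
\]

Second, for each such $t$, every token $\beta$ with $\beta_t<\beta<\beta_{t-1}$ is dead at level $k-t$. For these tokens, $\beta-(k-t)$ runs through $h+\lambda_t+1,\ldots,h+\lambda_{t-1}$. Over all $t$ these are distinct integers greater than $h$. So the second condition, which is independent of the first, has probability at least $1-2^{-h}$.

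Finally, the generating function for partitions in a rectangle gives
\[
\sum_\lambda2^{-|\lambda|}=\prod_{t=1}^i\frac{1-2^{-h-t}}{1-2^{-t}},
\]
which lies between $(1-2^{-h})g_i$ and $g_i$.
\end{proof}

Two good sets can share most of their splits, so the events are far from independent. The next lemma shows that a second good set nevertheless costs about $h$ further coins.

\begin{lemma}\label{lem:two}
Two given distinct top sets $Z,Z'$ of size at least $2k$ are both good with probability at most $14k^22^{-h^2-h}$.
\end{lemma}
\begin{proof}
Suppose that both are good. Each has at least $h$ living tokens at level $k$. Since one token is born per level, each has at least $h-t$ living tokens at level $k+t$. Let $d$ be the least $t\in\{0,\ldots,h-1\}$ for which one of them has more than $h-t$ living tokens at level $k+t$, and let $d=h$ if there is no such $t$.

Let $1\leq t\leq d-1$. Both sets have exactly $h-t$ living tokens at level $k+t$ and exactly $h-t+1$ at level $k+t-1$. So all corners of $P_{k+t}(Z)$ and of $P_{k+t}(Z')$ are split. By the bijection $P\mapsto P^\downarrow$ these two paths are distinct, even ignoring directions, and they have the same number $h-t+1\geq2$ of edges. We conclude that
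\begin{itemize}
\item[(a)] for $1\leq t\leq d-1$, the path $P_{k+t}(Z')$ has a corner which is not a corner of $P_{k+t}(Z)$, and the first such corner is split.
\end{itemize}
This also holds with $Z$ and $Z'$ exchanged. Moreover, for some $\lambda$ as in \eqref{eq:lambda},
\begin{itemize}
\item[(b)] token $\beta_t$ of $Z$ is alive at level $k-t$ for $t=1,\ldots,h$.
\end{itemize}

Consider first $d=h$. Expose the coins one level at a time, from the top down. By ($*$), for fixed $\lambda$, conditions (a) and (b) hold together with probability at most $2^{-(h-1)}2^{-h^2-|\lambda|}$. Summing over $\lambda$, this case contributes at most $2g_\infty2^{-h^2-h}$.

Now let $d<h$. At the cost of a factor $2$ we may assume that it is $Z$ which has more than $h-d$ living tokens at level $k+d$. We claim that
\begin{itemize}
\item[(c)] some token $\beta\geq k+d$ of $Z$, different from $\beta_1,\ldots,\beta_h$, is alive at level $k+d$.
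\end{itemize}
For $d=0$ this is clear. For $d\geq1$ there are exactly $h$ living tokens at level $k$, and they must be $\beta_1,\ldots,\beta_h$. They include the $d$ tokens $k,\ldots,k+d-1$, since all corners of the paths at levels $k+1,\ldots,k+d-1$ are split. So only $h-d$ of the $\beta_t$ are at least $k+d$, and the claim follows.

Fix $d$, $\lambda$ and $\beta$. Exposing the levels in turn and using ($*$), conditions (a), (b) and (c) hold together with probability at most
\[
2^{-(d-1)}\cdot2^{-h^2-|\lambda|}\cdot2^{-(\beta-k-d)}=2\cdot2^{-h^2}\,2^{-|\lambda|-(\beta-k)} .
\]
To sum this, let $R=\{\beta_1-k,\ldots,\beta_h-k,\beta-k\}$. This is a set of $h+1$ non-negative integers with sum $\Sigma R=\binom h2+|\lambda|+\beta-k$, and each set $R$ arises from at most $h+1$ pairs $(\lambda,\beta)$. The sum of $2^{-\Sigma R}$ over all sets of $h+1$ non-negative integers is $2^{-\binom{h+1}{2}}g_{h+1}$. Hence
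\[
\sum_{\lambda,\beta}2^{-|\lambda|-(\beta-k)}\leq(h+1)\,g_\infty2^{-h}.
\]
Adding the contributions of all values of $d$, the probability is at most
\[
\left(4h(h+1)+2\right)g_\infty2^{-h^2-h}\leq14k^22^{-h^2-h}. \qedhere
\]
\end{proof}

\subsection{Results}

\begin{theorem}\label{thm:prop}
Let $3\leq r\leq n/2+1$ and $m=n-2r+2$. The proportion of the maximal Arrow's single-peaked domains on $\{1,\ldots,n\}$ which are $r$-rich satisfies
\[
2^{-(r-2)^2}\leq p(n,r)\leq G(m)\,2^{-(r-2)^2},
\]
with equality throughout for $n=2r-2$. Moreover,
\[
p(n,r)\geq\left(1-16n^2r^22^{-r}\right)G(m)\,2^{-(r-2)^2}.
\]
\end{theorem}
\begin{proof}
Marked domains have no non-trivial automorphisms, so $p(n,r)$ is also the proportion of $r$-rich domains among the non-isomorphic marked domains. By Lemma \ref{lem:marked} and the even case of the proof of Theorem \ref{thm:exact},
\[
p(2k,r)=2^{2\binom h2-\binom{2h}{2}}=2^{-h^2}.
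\]
Deleting a random terminal alternative from a uniformly random maximal domain leaves a uniformly random maximal domain on the remaining alternatives, since each $D_1$ has the same number of extensions $D_1+_ua$. Top sets of $D_1$ remain top sets of the extension. Hence $p(n,r)$ is non-decreasing in $n$, which proves the first lower bound.

There are $m-i+1$ top sets of size $2k+i$. By Lemma \ref{lem:one}, the expected number of good sets lies between $(1-2^{-h})^2G(m)2^{-h^2}$ and $G(m)2^{-h^2}$. This gives the upper bound.

Let $K=\binom{m+2}{2}$ be the number of top sets of size at least $2k$. By the Bonferroni inequality, Lemma \ref{lem:two} and \eqref{eq:G},
\begin{align*}
p(n,r)&\geq(1-2^{-h})^2G(m)2^{-h^2}-7K^2k^22^{-h^2-h}\\
&\geq\left(1-(2+7Kk^2)2^{-h}\right)G(m)2^{-h^2}.
\end{align*}
Finally, $(2+7Kk^2)2^{-h}\leq8Kk^22^{-h}\leq16n^2r^22^{-r}$.
\end{proof}

Let $a(n,r)$ be the number of non-isomorphic maximal domains on $n$ alternatives with richness exactly $r$. These are the numbers tabulated in \cite{mrz} for $n\leq9$.

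\begin{corollary}\label{cor:asym}
For $3\leq r\leq n/2+1$,
\[
a(n,r)=\left(1+O(n^2r^22^{-r})\right)G(n-2r+2)\;2^{\binom{n-2}{2}-(r-2)^2-1},
\]
with an absolute implied constant. For fixed $\varepsilon>0$, the error term tends to $0$ as $n\to\infty$, uniformly for $r\geq(2+\varepsilon)\log_2n$.
\end{corollary}
\begin{proof}
There are $p(n,r)2^{\binom{n-2}{2}}$ non-isomorphic $r$-rich marked domains $(M,\sigma,\tau)$. Group them according to $(M,\sigma)$ and the part of $\tau$ after rank $h$. These data determine the top $k$-sets, so by the replacement property each group has $2^{h-1}$ members. In a reflective domain, $\tau$ is the image of $\sigma$ under an automorphism of $M$, and $M$ has at most two automorphisms. So the reflective domains make up a proportion at most $2^{2-h}$ of each group.

By \eqref{eq:burnside}, the number of non-isomorphic $r$-rich maximal domains is therefore
\[
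\left(1+O(2^{-r})\right)p(n,r)\,2^{\binom{n-2}{2}-1}.
\]
The number which are $(r+1)$-rich is at most $G(m)2^{-(h+1)^2}2^{\binom{n-2}{2}}$, by the upper bound in Theorem \ref{thm:prop} and the monotonicity of $G$. Subtracting, and using the theorem for $p(n,r)$, gives the formula. In the stated range we have $n^22^{-r}\leq2^{-\varepsilon r/(2+\varepsilon)}$, which gives the last claim.
\end{proof}

Some lower bound on $r$ is needed here, since for fixed $r$ the quantity $G(m)2^{-(r-2)^2}$ eventually exceeds $1$. We do not claim that our range is the best possible.

\begin{problem}
How slowly can $r$ grow with $n$ if we are to have $p(n,r)\sim G(n-2r+2)\,2^{-(r-2)^2}$?
\end{problem}

\section{The possible ranges of the alternatives}\label{sec:ranges}

The richness of a maximal domain is the least of the numbers $r_x$. Lemma 2 of \cite{mrz} says that no three of these numbers are equal. We now show how much can be added to that restriction. Recall that a \emph{Motzkin path} is a sequence of steps $+1$, $0$ and $-1$ whose partial sums are non-negative and whose total is $0$.

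\begin{theorem}\label{thm:motzkin}
Let $n\geq3$. A sequence of integers $\rho_1\leq\cdots\leq\rho_n$ lists the lowest ranks in some maximal Arrow's single-peaked domain on $n$ alternatives if and only if
\begin{enumerate}
\item $\rho_{n-1}=\rho_n=n$,
\item $\rho_i>i$ for all $i<n$, and
\item no value occurs three times.
\end{enumerate}
The number of such sequences is the number of Motzkin paths of length $n-2$.
\end{theorem}
\begin{proof}
Condition 1 holds because there are two terminal alternatives. For $i<n$ there are at least two top $i$-sets, and every $x$ with $r_x\leq i$ lies in all of them. So there are at most $i-1$ such alternatives, which is condition 2. For condition 3, three alternatives with $r_x=i$ would lie in every top $i$-set, and each would be last among the three when it has rank $i$.

Given a sequence which satisfies the conditions, let $c_t$ be the number of times that the value $t+1$ occurs, for $1\leq t\leq n-2$. The conditions say that $c_t\in\{0,1,2\}$ and $c_1+\cdots+c_t\leq t$, with equality for $t=n-2$. Equivalently, the steps $1-c_t$ form a Motzkin path. This proves the count.

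To construct a domain we use the standard passage from Motzkin paths to involutions. Match each step $+1$ with its own later step $-1$, and let $\pi$ be the permutation of $\{1,\ldots,n-2\}$ which exchanges matched positions and fixes the rest. The function $x\mapsto\max\{x,\pi(x)\}$ takes each value $t$ exactly $c_t$ times.

Let $\theta$ be the order on $\{0,\ldots,n-2\}$ which ranks $0$ last and gives each $x\geq1$ the rank $\pi(x)$. Let $\theta_t$ be its restriction to $\{0,\ldots,t\}$. Starting from the domain $D_0$ on $\{0\}$, define
\[
D_t=D_{t-1}+_{\theta_{t-1}}t,\qquad t=1,\ldots,n-1 .
\]
This is well defined, since for $t\leq n-2$ the order $\theta_t$ is a shuffle of $\theta_{t-1}$ and $t$, and so belongs to $D_t$.

An alternative $x$ with $1\leq x\leq n-2$ has lowest rank $x+1$ in $D_x$. Its rank in each $\theta_t$ with $t\geq x$ is at most $\pi(x)$, with equality for $t=n-2$. By \eqref{eq:range}, its lowest rank in $D_{n-1}$ is $\max\{x,\pi(x)\}+1$. The alternatives $0$ and $n-1$ are terminal. So $D_{n-1}$ has the required lowest ranks.
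\end{proof}

\section{Discussion}

We have seen that a maximal Arrow's single-peaked domain is $r$-rich exactly when two of its orders have no common alternative among their first $r-1$. Maximum richness thus says that the alternatives fall into two camps of equal size, with at most one left over, such that either camp can be ranked on top. Within each camp any maximal domain is allowed. This explains both why Black's domain is extremal and why so many other domains are.

These domains are nevertheless rare. Among labelled maximal domains, $r$-richness has probability $2^{-(r-2)^2}$ up to a factor less than $2n^2$, for every $r$ from $3$ to the maximum. The count of non-isomorphic domains is now exact at both the minimum and the maximum richness, and asymptotically exact for $r\geq(2+\varepsilon)\log_2n$. For smaller $r\geq3$ we have given bounds only.

\begin{thebibliography}{99}

\bibitem{arrow} K.~J. Arrow. \emph{Social Choice and Individual Values}. Second edition, Wiley, 1963.

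\bibitem{bc} T. Bedford and R.~M. Cooke. Vines: a new graphical model for dependent random variables. \emph{Annals of Statistics} 30 (2002), 1031--1068.

\bibitem{black} D. Black. On the rationale of group decision-making. \emph{Journal of Political Economy} 56 (1948), 23--34.

\bibitem{ckw} R.~M. Cooke, D. Kurowicka and K. Wilson. Sampling, conditionalizing, counting, merging, searching regular vines. \emph{Journal of Multivariate Analysis} (2015), doi:10.1016/j.jmva.2015.02.001.

\bibitem{jck} H. Joe, R.~M. Cooke and D. Kurowicka. Regular vines: generation algorithm and number of equivalence classes. In \emph{Dependence Modeling: Vine Copula Handbook}, World Scientific, 2011, 219--231.

\bibitem{ks} A. Karpov and A. Slinko. Constructing large peak-pit Condorcet domains. \emph{Theory and Decision} 94 (2023), 97--120.

\bibitem{mrz} K. Markstr\"om, S. Riis and B. Zhou. Arrow's single peaked domains, richness, and domains for plurality and the Borda count. arXiv:2401.12547, 2024.

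\bibitem{mn} O. Morales N\'apoles. \emph{Bayesian Belief Nets and Vines in Aviation Safety and Other Applications}. PhD thesis, Delft University of Technology, 2010.

\bibitem{slinko} A. Slinko. Condorcet domains satisfying Arrow's single-peakedness. \emph{Journal of Mathematical Economics} 84 (2019), 166--175.

\bibitem{ttt} H.~M. Tran, T.~N. Tran and S. Tsujie. An axiomatic framework from splitting and merging in MAT-labeled graphs, vines, and single-peaked domains. arXiv:2605.20629, 2026.

\end{thebibliography}

\end{document}
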